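# Non-Basic Extreme Points That Survive Perturbation in Infinite Linear Programs

Claude

*Autonomous unpublished manuscript*

An extreme point of a countably infinite linear program over bounded sequences need not be a basic feasible solution. We construct a program in which this failure survives every small change of the matrix and right-hand side, measured in the row-sum and supremum norms. Each nearby program has a summable cost vector whose only optimal solution is not basic. We also show that the two notions agree in all dynamic networks with boundedly many nodes per period, integer demands and gain $\lambda>0$ per period if and only if $\lambda\ge 1$ or $1/\lambda$ is a Pisot number.

## 1. Introduction

A Countably Infinite Linear Program (CILP) has countably many non-negative variables and countably many equations. A feasible point is a Basic Feasible Solution (BFS) when the equations determine it once its zero components are known. In finite dimensions these points are exactly the extreme points. In a CILP there can be other extreme points.

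Ghate and Smith [10], building on Anderson and Nash [1], proved that an extreme point is a BFS if it has Strictly Positive Support (SPS), meaning that its positive components are bounded away from zero. This covers problems with integer extreme points, such as networks with integer data [11] and the totally unimodular systems of [5]. Lower bounds on positive components or slacks are also among the hypotheses of the simplex methods in [9] and [14]. Some hypothesis is needed, but the standard counterexample is fragile.

**Example 1** (from [10], after [11]) Two units of flow are divided between two infinite paths, and the $n$th node of each path consumes $2^{-n-1}$. The amount sent along the first path can be any number in $[1/2,3/2]$. No arc is empty at either end of this segment, so neither extreme point is a BFS. Now replace all demands beyond the $N$th node by zero. However large $N$ is, both extreme points become basic.

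A similar repair works for every feasible network of bounded degree (Proposition 3.2). One might therefore hope that non-basic extreme points, like degeneracy in finite dimensions, can always be removed by a small change in the data. We show that they cannot, and we determine how far the result for integer networks extends to networks with gains.

(i) There is an open ball of CILPs, in the row-sum norm for the matrix and the supremum norm for the right-hand side, in which every program has a non-basic extreme point. That point is the unique optimum of a summable cost vector, which depends on the program (Theorem 2.9). Hence no regularity condition that makes all extreme points basic can hold on a dense set of data.

(ii) The same conclusion holds near a staircase program with eleven variables per period, provided that perturbations linking a constraint to later periods decay at a prescribed geometric rate (Theorem 3.1).

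(iii) Consider dynamic networks with boundedly many nodes per period, integer demands and gain $\lambda>0$ per period. Extreme points are basic in all of them exactly when $\lambda\ge1$ or $1/\lambda$ is a Pisot number (Theorem 3.4). For instance, the characterization holds if half of the stock perishes each period, and it can fail if one percent does.

The proof of (i) borrows two ideas from dynamics: the overlapping contractions behind the blenders of Bonatti and Díaz [3], and the controlled alternation of expansion and contraction in [2]. Its last step is in the spirit of Rosenthal's disjointification lemma [12]. The number theory used in (iii) is due to Garsia [8] and Feng [7].

## 2. Persistence of non-basic extreme points

As in [10], the variables form a bounded sequence, and the constraints are

$$Ax=b,\qquad x\ge0,\qquad x\in l_\infty. \tag{1}$$

We assume that $b\in l_\infty$ and that $\|A\|=\sup_i\sum_j|a_{ij}|$ is finite. Vectors carry the supremum norm. The distance between two programs is $\|A-A'\|+\|b-b'\|$. Let $S(x)$ be the support of $x$, let $\beta(x)$ be the space of bounded vectors that vanish off $S(x)$, and let $N(A)$ be the null space of $A$ in $l_\infty$.

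**Definition 2.1.** [10] A feasible $x$ is a BFS if no other vector in $\beta(x)$ solves $Ax=b$, or equivalently if $N(A)\cap\beta(x)=\{0\}$.

**Definition 2.2.** A feasible $x$ is *minimal* if no other vector in $\beta(x)$ is feasible.

**Lemma 2.3.** A minimal solution $x$ is an extreme point. It is the unique minimizer over (1) of any cost $c\in l_1$ that is zero on $S(x)$ and positive elsewhere.

*Proof.* Feasible points have non-negative cost, and the cost is zero exactly when the point lies in $\beta(x)$. A unique minimizer of a linear function is extreme. $\square$

We first study inequalities in unrestricted variables $w_t=(s_t,y_t,z_t)$, $t=0,1,\dots$:

$$0.9\,s_t-1\le y_t\le 1.1\,s_t+1, \tag{2}$$
$$y_t-2\le s_{t+1}\le y_t+2, \tag{3}$$
$$\tfrac34z_{t+1}-30\le z_t\le\tfrac34z_{t+1}+30, \tag{4}$$
$$z_t+(-1)^ts_t\le60. \tag{5}$$

One side of each of (2), (3) and (4) will be tight in every period, which leaves $s_0$ undetermined. The choices in (2) keep the resulting null vector bounded and away from zero, and those in (3) keep $s_t$ bounded. The choices in (4) act as digits of $z_t$. They bring (5) arbitrarily close to equality without reaching it, so that feasibility fixes $s_0$ although the tight constraints do not.

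**Definition 2.4.** For an affine function $e(w)=e_*+\sum_k e_k\cdot w_k$, put

$$\|e\|_t=|e_*|+\sum_k(3/2)^{(k-t)^+}\|e_k\|_1 .$$

A *perturbation* of (2)–(5) adds to each of the seven inequalities of period $t$ its own affine function $e$ with $\|e\|_t\le\epsilon$, where $\epsilon=10^{-5}$.

Fix a perturbation. Write the perturbed inequality (5) as $\ell_t(w)\le60$, and let $\ell_t^0$ be the linear part of $\ell_t$.

A *pattern* $\sigma$ of length $n\le\infty$ gives three signs $\sigma_t^1,\sigma_t^2,\sigma_t^3\in\{\pm1\}$ for each $t<n$. They select the upper ($+1$) or lower ($-1$) inequality in (2), (3) and (4). The *equations of $\sigma$* say that the selected inequalities are tight:

$$y_t=(1+\sigma_t^1/10)\,s_t+\sigma_t^1+e_t^1(w), \tag{6}$$
$$s_{t+1}=y_t+2\sigma_t^2+e_t^2(w), \tag{7}$$
$$z_t=\tfrac34z_{t+1}+30\sigma_t^3+e_t^3(w). \tag{8}$$

The *errors* $e_t^i$ depend on the signs and satisfy $\|e_t^i\|_t\le\epsilon$. Dropping all constant terms gives the *homogeneous equations of $\sigma$*.

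**Lemma 2.5.** Let $d=(d_t)$, with $d_t=(s_t,y_t,z_t)$ and $s_0=0$, be a bounded solution of the homogeneous equations of a pattern of finite length $n$. Put $\mu_t=\sup_k(2/3)^{(k-t)^+}\|d_k\|$. Then:

(i) $\mu_t\le2(4/5)^{n-t}\mu_n$ for $t\le n$.

(ii) $|y_t|,|s_{t+1}|\le34\epsilon\mu_t$ for $t<n$, and $|z_k|\le|z_t|+4\epsilon\mu_t$ for $k\le t\le n$.

(iii) If $\|d\|\le250$ and $z_n\ge1$, then $\ell_t^0(d)>0$ for all $t\le n$.

*Proof.* We have $\mu_t\le\mu_{t+1}\le\|d\|$, and the linear part of any error of period $t$ is at most $\epsilon\mu_t$ in absolute value at $d$. Iterating (6) and (7) forward and (8) backward gives

$$|y_t|,|s_{t+1}|\le2\epsilon\sum_{j\le t}1.1^{\,t-j}\mu_j\qquad(t<n), \tag{9}$$

$$|z_k|\le(3/4)^{t-k}|z_t|+\epsilon\sum_{j=k}^{t-1}(3/4)^{j-k}\mu_j\qquad(k\le t\le n). \tag{10}$$

(i) Let $W=\max_{t\le n}(5/4)^{n-t}\mu_t$. Substitute $\mu_j\le(4/5)^{n-j}W$ in (9), and in (10) with $t=n$. The resulting geometric series have ratios $0.88$ and $15/16$, so

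$$\|d_k\|\le(4/5)^{n-k}(\mu_n+17\epsilon W)\qquad(k<n).$$

For $k\ge n\ge t$ we have $(2/3)^{k-t}\|d_k\|\le(2/3)^{n-t}\mu_n$. Since $2/3<4/5$, these bounds give $\mu_t\le(4/5)^{n-t}(\mu_n+17\epsilon W)$ for every $t\le n$. Thus $W\le\mu_n+17\epsilon W$, and $W\le2\mu_n$.

(ii) Part (i), applied to the first $t$ periods, gives $\mu_j\le2(4/5)^{t-j}\mu_t$ for $j\le t$. Substituting in (9) proves the first bound. The second follows from (10) and $\mu_j\le\mu_t$.

(iii) We show by backward induction that $z_t>0$ and $\mu_t\le250z_t$. This holds for $t=n$. If it holds for $t+1$, then

$$z_t\ge(\tfrac34-250\epsilon)z_{t+1}\ge\tfrac23z_{t+1}>0 .$$

In the supremum defining $\mu_t$, the terms with $k>t$ are at most $\frac23\mu_{t+1}\le250z_t$. By (ii), those with $k\le t$ are at most $z_t+34\epsilon\mu_t$. Whichever group attains the supremum, $\mu_t\le250z_t$. Finally, (ii) gives $\ell_t^0(d)\ge z_t-35\epsilon\mu_t\ge(1-8750\epsilon)z_t>0$. $\square$

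Next we choose the first two signs of each period. Define the boxes

$$Q=\{w:\ |s_t|\le4,\ |y_t|\le6,\ |z_t|\le124\ \text{ for all }t\},$$
$$Q^0=\{w:\ 1\le s_t\le2,\ |y_t|\le2,\ |z_t|\le\tfrac12\ \text{ for all }t\}.$$

On these boxes every perturbing function, and its linear part, is less than $0.01$ in absolute value.

Let $X(\sigma)$ be the set of solutions in $Q$ of the equations of $\sigma$ with $s_0=0$. Let $X^0(\sigma)$ be the set of solutions in $Q^0$ of the homogeneous equations with $s_0=1$. Both sets are convex. They are compact under componentwise convergence because each equation has summable coefficients.

**Definition 2.6.** The *free coordinates* of a pattern $\sigma$ of finite length $n$ are $y_t,z_t,s_{t+1}$ for $t\ge n$. The pattern is *admissible* if every choice of free coordinates within the bounds of $Q$ occurs in $X(\sigma)$, and every choice within the bounds of $Q^0$ occurs in $X^0(\sigma)$.

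The empty pattern is admissible.

**Lemma 2.7.** An admissible pattern $\sigma$ of length $n$ has an admissible extension of length $n+1$ with any prescribed value of $\sigma_n^3$.

*Proof.* Suppose two bounded solutions of the equations of $\sigma$ agree in $s_0$ and in the free coordinates. By Lemma 2.5(ii), their difference $d$ satisfies $\|d\|\le34\epsilon\|d\|$ and so vanishes. The $3n$ equations therefore form a nonsingular system in the other $3n$ coordinates, and so do the homogeneous equations. The same lemma shows that $s_n$ varies by less than $0.1$ on each of $X(\sigma)$ and $X^0(\sigma)$.

If some point of $X^0(\sigma)$ has $s_n\le1.5$, set $\sigma_n^1=1$. Otherwise set $\sigma_n^1=-1$. In both cases

$$1.1\le(1+\sigma_n^1/10)s_n\le1.8\quad\text{on }X^0(\sigma).$$

On $X(\sigma)$, the function $Y=(1+\sigma_n^1/10)s_n+\sigma_n^1$ satisfies $|Y|\le5.4$ and varies by at most $0.11$. Set $\sigma_n^2=-1$ if $Y\ge0$ somewhere on $X(\sigma)$, and $\sigma_n^2=1$ otherwise. Then $|Y+2\sigma_n^2|\le3.4$ on $X(\sigma)$.

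Fix the free coordinates of the extended pattern within the bounds of $Q$. Each triple $(y_n,s_{n+1},z_n)$ in $[-6,6]\times[-4,4]\times[-124,124]$ determines a point $w\in X(\sigma)$, which depends affinely on the triple. Send the triple to

$$\big(Y+e_n^1,\ \ Y+2\sigma_n^2+e_n^1+e_n^2,\ \ \tfrac34z_{n+1}+30\sigma_n^3+e_n^3\big),$$

evaluated at $w$. The three entries are bounded in absolute value by $5.41$, $3.42$ and $123.01$. By Brouwer's theorem the map has a fixed point, and there (6)–(8) hold for $t=n$.

The same argument applies to $Q^0$ and the homogeneous equations. The first two entries then lie in $[1.08,1.82]$, and the third is at most $3/8+0.01$ in absolute value. $\square$

**Proposition 2.8.** For every perturbation of (2)–(5) there are an infinite pattern $\sigma$ and points $w\in Q$ and $u\in Q^0$ such that:

(i) $w$ satisfies the perturbed inequalities, and the tight ones are exactly those selected by $\sigma$;

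(ii) $u$ solves the homogeneous equations of $\sigma$;

(iii) no other bounded solution of the perturbed inequalities satisfies the equations of $\sigma$.

*Proof.* We prescribe the third signs one period at a time, and Lemma 2.7 supplies the others. Let $X_n$ and $X_n^0$ be the sets belonging to the first $n$ periods of the pattern. Both decrease with $n$. Two points of $Q$ differ by at most $248$, so Lemma 2.5(iii) gives, for $w',w''\in X_n$,

$$z_n(w'')\ge z_n(w')+1\quad\Longrightarrow\quad\ell_t(w'')>\ell_t(w')\ \text{ for all }t\le n. \tag{11}$$

The construction proceeds in rounds $r=1,2,\dots$. Suppose round $r$ starts in period $T$, with $T=0$ for the first round, and let $L=T+2r$. For $n=T+1,\dots,L$ we find a point $w^n$ with

$$w^n\in X_n,\qquad\ell_T(w^n)=60,\qquad|z_n(w^n)|\le48. \tag{12}$$

Set $\sigma_T^3=1$. By admissibility, $X_{T+1}$ contains points with $z_{T+1}=48$ and with $z_{T+1}=-48$. At these points $z_T$ is within $0.01$ of $66$ and of $-6$, respectively. Since $|s_T|\le4$, the value of $\ell_T$ is above $60$ at the first and below $60$ at the second. A convex combination of them serves as $w^{T+1}$.

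Given $w^n$ with $n<L$, choose $\sigma_n^3$ so that $|z_n(w^n)-30\sigma_n^3|\le30$. Take $w^\pm\in X_{n+1}$ with $z_{n+1}=\pm48$. Then $z_n(w^\pm)$ is within $0.01$ of $30\sigma_n^3\pm36$. Comparing each of these points with $w^n$ by (11) gives $\ell_T(w^-)<60<\ell_T(w^+)$. A convex combination of $w^-$ and $w^+$ serves as $w^{n+1}$.

End the round by setting $\sigma_t^3=-1$ for $L\le t\le L+4$. The next round starts in period $L+5$, so the starting periods alternate in parity.

By compactness there are $w\in\bigcap_nX_n$ and $u\in\bigcap_nX_n^0$. This proves (ii).

For (i), consider any round. Five applications of $z_t\le\frac34z_{t+1}-29.99$, beginning with $z_{L+5}\le124$, give $z_L(w)<-62$. Hence $\ell_T(w)<60$ by (11) and (12). For $T<n<L$ we must have $z_n(w)<49$, since otherwise (11) and (12) would give $\ell_T(w)>60$. The next round gives $\ell_{L+5}(w)<60$ and thus $z_{L+5}(w)<65$. It follows that $z_t(w)<19$ for $L\le t\le L+4$.

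As $\ell_t(w)\le z_t(w)+4.01$, every perturbed inequality (5) is strict. The unselected inequalities in (2)–(4) are also strict, because on $Q$ the unperturbed upper and lower bounds are at least $1.2$ apart. This proves (i).

For (iii), Lemma 2.5(i) applied to $d=w^L-w$ gives

$$0<60-\ell_T(w)=\ell_T^0(d)\le3\mu_T\le1500\,(4/5)^{2r}. \tag{13}$$

Let $w'$ be a bounded solution of the perturbed inequalities that satisfies the equations of $\sigma$, and let $\tau=s_0(w')$. Lemma 2.5(i) applies to $w'-w-\tau u$ for every $n$. Letting $n\to\infty$ shows that $w'=w+\tau u$. Feasibility now requires $\tau\,\ell_T^0(u)\le60-\ell_T(w)$ in every round. Since $u\in Q^0$, we have $(-1)^T\ell_T^0(u)>1/3$. By (13), the rounds with even $T$ force $\tau\le0$ and those with odd $T$ force $\tau\ge0$. Thus $w'=w$. $\square$

To reach the form (1), introduce

$$\xi_t=\big(s_t+8,\ \ y_t+8,\ \ z_t+32(s_t+8)\big). \tag{14}$$

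For $w\in Q$ the components of $\xi_t$ lie in $[2,508]$ and sum to at most $534$. Add an eighth inequality that bounds this sum by $600$. With slack variables $\zeta_t\in R^8$, we obtain the staircase program

$$C_t\xi_t+D\xi_{t+1}+\zeta_t=h_t,\qquad\xi_t,\zeta_t\ge0,\qquad t=0,1,\dots \tag{15}$$

Its data are rational and depend only on the parity of $t$. Evaluating the slacks at $s=y=-8$, $z=0$ shows that every entry of $h_t$ is at least $1/5$.

Definition 2.4 restricts how a constraint may depend on later periods. To remove the restriction, we let the program branch. Let $v$ range over the nodes of the infinite binary tree, with depth $|v|$ and children $v0$, $v1$. Consider

$$C_{|v|}\xi_v+D(\xi_{v0}+\xi_{v1})+\zeta_v=h_{|v|},\qquad\xi_v,\zeta_v\ge0. \tag{16}$$

Its matrix has a bounded number of non-zero entries in each row and column.

**Theorem 2.9.** There is an $\epsilon_0>0$ such that every program within distance $\epsilon_0$ of (16) has a non-empty bounded feasible region and a minimal solution that is not a BFS.

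*Proof.* Write (16) as $G\xi+\zeta=h$, and a nearby program $A'x=b'$ as

$$(G+E_1)\xi+(I+E_2)\zeta=b'.$$

Multiplying by $(I+E_2)^{-1}=\sum_k(-E_2)^k$ changes neither the solutions nor the null space, and gives a system $G'\xi+\zeta=h'$. For small enough $\epsilon_0$,

$$\|G'-G\|+\|h'-h\|\le\eta:=10^{-11}.$$

At any feasible point the eighth rows give $\|\xi\|\le600+\eta+\eta\|\xi\|$. The feasible region is therefore bounded.

We next choose a branch $v_0,v_1,\dots$ starting at the root. Let $m(v,v')$ be the sum of the absolute entries of $G'-G$ in the rows of $v$ and the columns of $v'$ and its descendants. Then $m(v,v')\le8\eta$. Given $v_0,\dots,v_n$, put

$$\Phi_n=\sum_{t\le n}(7/4)^{n-t}m(v_t,v_n).$$

The two children of $v_n$ have disjoint subtrees, so one of them, which we take as $v_{n+1}$, satisfies

$$\sum_{t\le n}(7/4)^{n-t}m(v_t,v_{n+1})\le\Phi_n/2 .$$

Thus $\Phi_{n+1}\le\frac78\Phi_n+8\eta$, and $\Phi_n\le64\eta$ for all $n$. In particular, $m(v_t,v_n)\le64\eta(4/7)^{n-t}$ for $n\ge t$.

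Set $\xi_v=0$ off the branch, and express $\xi_{v_t}$ in terms of $w_t$ by (14). The first seven slacks at $v_t$ are then those of (2)–(5) plus affine errors. In the variables $\xi$, the weighted norm of each error is at most

$$\eta+64\eta\sum_{k\ge1}(6/7)^k=385\eta.$$

The substitution (14) multiplies this bound by at most $289$, which leaves it below $\epsilon$. So Proposition 2.8 applies and gives $\sigma$, $w$ and $u$.

Let $\xi$ correspond to $w$, and let $x=(\xi,\,h'-G'\xi)$. The eighth slack at a node on the branch is at least $66-508\eta$. A node off the branch has both children off the branch, so its slacks are at least $1/5-508\eta$. Hence $x$ is feasible. Its zero components are exactly the $\xi_v$ off the branch and the slacks selected by $\sigma$. By Proposition 2.8(iii), $x$ is minimal.

Finally, apply the linear part of (14) to $u$ on the branch, and extend by zero to get a vector $\xi^0$. By Proposition 2.8(ii), $(\xi^0,-G'\xi^0)$ is a non-zero element of $N(A')\cap\beta(x)$. So $x$ is not a BFS. $\square$

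Together with Lemma 2.3 and [10, Corollary 2.12], this gives the following.

**Corollary 2.10.** Each of these properties fails throughout an open ball of programs with non-empty bounded feasible regions: every extreme point has SPS; every extreme point is a BFS; every cost in $l_1$ has an optimal BFS.

The conclusion cannot be strengthened to the absence of all BFS. Given an extreme point $x$, replace its components below $\delta$ by zero to get $x'$. Then $x'$ is extreme for the right-hand side $Ax'$, because $x'\pm v\ge0$ implies $x\pm v\ge0$. It has SPS and so is a BFS, while $\|Ax'-b\|\le\delta\|A\|$.

## 3. Applications

We turn to infinite horizon models with a bounded number of variables per period.

### 3.1. Staircase programs

Let $t(\cdot)$ denote the period of a row or column of (15), and put

$$\|E\|_*=\sup_i\sum_j(3/2)^{(t(j)-t(i))^+}|e_{ij}|.$$

If no row of $E$ involves variables more than one period ahead, then $\|E\|_*\le\frac32\|E\|$. The next result therefore covers all small non-stationary changes to the coefficients of (15), including new dependence on the entire past.

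**Theorem 3.1.** Let $(A,b)$ be the program (15). If $\|A'-A\|_*+\|b'-b\|$ is small enough, then $(A',b')$ has a minimal solution that is not a BFS. For any discount factor in $(0,1)$, this solution is the unique optimum of a discounted objective with unit costs in $\{0,1\}$.

*Proof.* The norm $\|\cdot\|_*$ is submultiplicative, since $(a+a')^+\le a^++a'^+$. The elimination that begins the proof of Theorem 2.9 thus gives $\|G'-G\|_*+\|h'-h\|\le\eta$. Proposition 2.8 now applies without a choice of branch, and the rest of that proof is unchanged. The last assertion follows from Lemma 2.3. $\square$

We do not know whether a staircase program of bounded width can have this property in the unweighted norm.

### 3.2. Network flows with gains

Ordinary networks cannot play the role of (15) or (16).

**Proposition 3.2.** Suppose a flow problem on a network of bounded degree has a bounded feasible flow. Then there are demands arbitrarily close to the given ones for which the problem is feasible and all extreme points are basic.

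*Proof.* Round a feasible flow down to multiples of $\delta$, and use the demands that the rounded flow meets. They are multiples of $\delta$, and they tend uniformly to the given demands as $\delta\to0$. An extreme point of the new problem remains extreme after we impose a common capacity that is a large multiple of $\delta$. By [11], extreme flows are integer in a network with finite degrees, integer demands and integer capacities. After scaling, our extreme point has components in $\delta Z$. It therefore has SPS and is a BFS [10]. $\square$

Now let stock grow or decay over time. In a *dynamic network with gain* $\lambda>0$, each node $i$ has a period $t(i)\in\{0,1,\dots\}$, and there is a finite bound $M$ on the number of nodes per period. Every arc $(i,j)$ joins distinct nodes with $t(j)-t(i)\in\{0,1\}$. A flow $x\in l_\infty$ is feasible if $x\ge0$ and

$$\sum_{(j,i)}\lambda^{t(i)-t(j)}x(j,i)-\sum_{(i,j)}x(i,j)=b(i)\quad\text{for every node }i. \tag{17}$$

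Integer demands no longer imply SPS, since a single unit held forever decays as $\lambda^t$ when $\lambda<1$.

A *Pisot number* is a real algebraic integer $q>1$ whose other conjugates have modulus less than one. Examples are $2,3,\dots$ and the golden ratio. For a positive integer $m$, let $Y_m(q)$ be the set of finite sums $\sum_{j\ge0}n_jq^j$ with integers $|n_j|\le m$.

**Theorem 3.3.** (i) [8; see also 7, Section 1] If $q$ is Pisot, then $Y_m(q)$ has finitely many points in each bounded interval. (ii) [7, Theorem 1.2] If $1<q<m+1$ and $q$ is not Pisot, then $Y_m(q)$ is dense in $R$.

Part (ii) for large $m$ goes back to Bugeaud [4] and Erdős and Komornik [6]. The repeated approximation in the next proof resembles the construction of universal expansions in [6].

**Theorem 3.4.** If $\lambda\ge1$ or $1/\lambda$ is Pisot, then every extreme point of every dynamic network with gain $\lambda$ and integer demands is a BFS. For every other $\lambda>0$, some time-invariant dynamic network with gain $\lambda$ and integer demands has a minimal solution that is not a BFS.

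*Proof.* Let $q=1/\lambda$, and write $\hat x(i,j)=q^{t(i)}x(i,j)$ for any vector $x$ on the arcs. Then (17) says that $\hat x$ is an ordinary flow with demands $q^{t(i)}b(i)$. Paths and cycles below are undirected.

For the first assertion, let $x$ be extreme and suppose $0\ne u\in N(A)\cap\beta(x)$. The arcs with positive flow form a forest $F$, because a cycle would allow $x$ to move in two opposite directions. No node meets exactly one arc of the support of $u$. That support therefore contains a two-way infinite path $\Pi$.

Deleting the arcs of $\Pi$ from $F$ leaves the nodes of $\Pi$ in distinct components. Every infinite path visits all sufficiently late periods, so there are at most $M$ node-disjoint infinite paths. By König's lemma, at most $M$ of these components are infinite. Far enough along $\Pi$ in either direction, they are all finite.

Suppose $\lambda>1$. Summing the balance equations of $\hat u$ over a finite component shows that $|\hat u|$ is equal on the two adjacent arcs of $\Pi$. So $|\hat u|$ is eventually a positive constant along $\Pi$. Then $u$ is unbounded, a contradiction.

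Suppose instead that $q=1$ or $q$ is Pisot. The demands are bounded because $x$ is. Choose a positive integer $m\ge M\|b\|$. Fix an arc $e_0$ far along $\Pi$, and let $e$ be any arc beyond it. Summing the balance equations over the components between them gives

$$\hat x(e)\in\pm\hat x(e_0)+Y_m(q).$$

This set has finitely many points in each bounded interval, by Theorem 3.3(i) or because $Y_m(1)=Z$. Applying this in both directions shows that $\delta=\inf_{e\in\Pi}\hat x(e)$ is positive. Let $\hat v$ be the unit flow along $\Pi$, with signs according to the orientation of the arcs. The corresponding $v$ is bounded, lies in $N(A)$ and satisfies $x\pm\delta v\ge0$. This contradicts extremality.

For the second assertion, let $q>1$ be non-Pisot. Choose integers

$$m=\lceil q\rceil,\qquad H>\frac{2m}{1-\lambda},\qquad K\ge\frac{H}{1-\lambda}+3 .$$

Each period has $2K$ suppliers with one unit each, and two warehouses with demand $K-H$ each. Every supplier has an arc to both warehouses of its period. Each warehouse has an arc to its copy in the next period. If the warehouses receive $K+r_t$ and $K-r_t$ from the suppliers in period $t$, they send forward the stocks $H_t\pm\Delta_t$, where

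$$H_t=H\sum_{j\le t}\lambda^j,\qquad\Delta_t=\sum_{j\le t}\lambda^{t-j}r_j .$$

Let one supplier in period $0$ divide its unit, so that $r_0=p\in(0,1)$. Every other supplier uses a single arc, so that for $t\ge1$ the number $r_t$ can be any integer in $[-K,K]$. We choose these integers and a number $p^*\in(0,1)$ such that:

(a) $|\Delta_t(p^*)|<H_t$ for all $t$;

(b) for each $p\ne p^*$, we have $|\Delta_t(p)|>H_t$ for some $t$.

This suffices. By (a), the flow $x$ given by $p^*$ is feasible and has all stocks positive. The solutions of (17) in $\beta(x)$ then form a line of bounded vectors parametrized by $p$, so $x$ is not a BFS. By (b), it is minimal.

Suppose $r_1,\dots,r_n$ and a closed interval $J\subset(0,1)$ of length $|J|>0$ have been chosen, with $|\Delta_t|<H_t$ for $t\le n$ and $|\Delta_n|\le2$ throughout $J$. Initially $n=0$ and $J=[1/3,2/3]$.

By Theorem 3.3(ii), some finite subset $Z_0$ of $q^{n+1}Y_m(q)$ comes within $|J|/4$ of every point of $[0,q^{n+1}]$. Fix a representation of each element of $Z_0$, and take $T>n$ larger than all exponents that occur. With $\bar p$ the midpoint of $J$, successive division by $q^T,\dots,q^{n+1}$ gives

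$$q^TH_T-q^n\Delta_n(\bar p)=\sum_{j=n+1}^Tg_jq^j+\rho .$$

Here the $g_j$ are integers, $|g_T|\le H_T+3\le K$, $0\le g_j\le m$ for $j<T$, and $0\le\rho<q^{n+1}$. Define $r_{n+1},\dots,r_T$ by adding to the $g_j$ the coefficients of an element of $Z_0$ nearest to $\rho$. The solution $p'$ of $\Delta_T(p')=H_T$ then satisfies $|p'-\bar p|\le|J|/4$, and so is interior to $J$. Since $|r_j|\le2m$ for $n<j<T$, on $J$ we have

$$|\Delta_t|\le\frac{2m}{1-\lambda}<H\le H_t\qquad(n\le t<T).$$

Put $r_{T+1}=-\lfloor\lambda H_T\rfloor$, so that $|\Delta_{T+1}(p')|<1$. Each $\Delta_t$ is affine in $p$ with slope $\lambda^t\in(0,1]$. Hence any closed interval $J'\subset J$ of positive length lying strictly to the left of $p'$ satisfies the inductive hypothesis with $T+1$ in place of $n$. Every $p>p'$ has $\Delta_T(p)>H_T$.

The same step can be made with $-H_T$ in place of $H_T$, with $r_{T+1}=\lfloor\lambda H_T\rfloor$, and with $J'$ strictly to the right of $p'$. It then excludes every $p<p'$. Alternate the two kinds of step, and at the $k$th step choose all of $J'$ within $1/k$ of $p'$. The nested intervals have a common point $p^*$, which satisfies (a). The cutoffs $p'$ converge to $p^*$ from both sides, which gives (b). $\square$

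For rational $\lambda<1$, the characterization thus holds in all these networks only at $\lambda=1/2,1/3,\dots$. It holds at $\lambda=(\sqrt5-1)/2\approx0.618$, but fails at $0.61$ and at $0.62$. Since the smallest Pisot number is $1.3247\ldots$ [13], it fails for every $\lambda\in[0.76,1)$.
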